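\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rel}[1]{\textup{\textsc{#1}}}
\newcommand{\Win}{\rel{Winner}}
\newcommand{\Nec}{\mathsf{Necessity}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dla}{\mathrel{{:}{-}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}_2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\title{Election Databases Meet Matroids:\\
Dichotomies for Queries with Inequalities and Constraints\\
under Plurality and Veto}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query about the winners of an election is necessary if it holds however
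the voters' partial preferences are completed. We classify the complexity of
necessity for three classes of queries over ordinary relations and the winners
of one election. The first consists of all unions of conjunctive queries with
inequalities, under any set of functional dependencies. The second allows
negated ordinary atoms and order comparisons, with at most two winner atoms
per disjunct. The third consists of positive combinations of polynomial-time
queries that are monotone in the winners and distribute over components; it
includes aggregate and recursive queries. One criterion governs all three
classes. Either the winner sets that falsify the query form a union of
polynomially many matroids, and necessity is in polynomial time under
plurality and veto, or necessity is coNP-complete under every strict
positional scoring rule. For the first two classes, the criterion is
decidable.
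\end{abstract}

\section{Introduction}

An election database stores partial preferences next to ordinary relations
that describe the candidates. Kimelfeld, Kolaitis and Stoyanovich~\cite{KKS}
introduced this model, together with the problem of deciding whether a query
is \emph{necessary}, that is, true in all completions of the preferences.
Under plurality, they classified the conjunctive queries that have two winner
atoms and no repeated ordinary relation. Such a query is tractable when its
winner atoms are disconnected, and is coNP-complete otherwise. Kimelfeld,
Kolaitis and Tibi~\cite{KKT} continued the study for further rules and for
several classes of unions of conjunctive queries.

The classification in~\cite{KKS} suggests that a tractable query cannot relate
one winner to another. We show that this ceases to be true once a query can
say that two winners are distinct and the database has keys. New tractable
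queries appear, and they are characterized by matroids.

\smallskip
\noindent{\bf Motivating Example.}
Suppose that the relations $\rel{Party}$ and $\rel{State}$ give the party and
the home state of each candidate. An analyst wants to know whether the
election is bound to have two winners from one party:
\[
q_{\mathrm{p}}() \dla \Win(x),\ \Win(y),\ \rel{Party}(x,z),\
\rel{Party}(y,z),\ x\neq y.
\]
Let $q_{\mathrm{s}}$ be the same query with $\rel{State}$ in place of
$\rel{Party}$, and let the rule be plurality. On arbitrary databases, the
necessity of $q_{\mathrm{p}}$ is coNP-complete. If the candidate is a key of
both relations, then each of $q_{\mathrm{p}}$ and $q_{\mathrm{s}}$ is
tractable. With the same keys, $q_{\mathrm{p}}\lor q_{\mathrm{s}}$ is again
coNP-complete.

The winner atoms are connected in all three cases. What changes is the family
of winner sets that falsify the query. In the tractable case it is a matroid.
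In the hard cases, one candidate can clash with two others who do not clash
with each other. We call this pattern a \emph{fork}.

\smallskip
\noindent{\bf Contributions.}
We prove a dichotomy for three classes of Boolean queries
(Theorem~\ref{thm:main}). The queries refer to ordinary relations and,
positively, to the winners of one election. If a query admits arbitrarily many
compatible forks, then its necessity is coNP-complete under every strict
positional scoring rule. Otherwise, its falsifying winner sets are the union
of polynomially many matroids, and matroid intersection decides necessity
under plurality and veto.

The main class consists of \emph{all} unions of conjunctive queries with
inequalities. Self-joins, constants, any number of winner atoms, and
functional dependencies are allowed, and the criterion is decidable. A
dichotomy was not to be expected here. To refute necessity one must find a
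set that avoids finitely many patterns with inequalities, and problems of this
general shape represent all of NP up to polynomial-time equivalence~\cite{FV}.
Our key step shows that, when forks are bounded, adding a bounded number of
fictitious facts to the database turns the falsifying sets into a matroid,
without losing any one prescribed set.

The second class allows negation of ordinary atoms and arbitrary order
comparisons, with at most two winner atoms per disjunct. The third is built
from monotone queries that distribute over components. It contains many
aggregate queries, whose study was proposed in~\cite{KKS}. Another direction
proposed there is probabilistic voting. Using a recent theorem of Chen and
Liu~\cite{CL}, we show that the same criterion determines, unless
$\mathrm{NP}=\mathrm{RP}$, when the probability that the query fails can be
efficiently approximated for independent plurality or veto voters.

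\section{Preliminaries}

\paragraph{Worlds and queries.}
We fix a finite schema of \emph{ordinary} relation symbols. Values are
rational numbers, which also encode names. Since the rule and the election are
fixed, we write $\Win(x)$ for the ternary atom of~\cite{KKS}. A \emph{world}
is a finite set $X$ of ordinary facts and $\Win$ facts, and $\val(X)$ is the
set of values that occur in it. For a finite set $I$ of values, we write
\[
X+I \;=\; X\cup\{\Win(c): c\in I\}.
\]
A \emph{query} $q$ is a Boolean property of worlds. A world is \emph{clean} if
$q$ is false in it. All our queries can be evaluated in polynomial time and
are \emph{monotone}: if $q$ holds in $X$, then it holds in $X+I$.

\paragraph{Voting rules.}
A \emph{partial profile} $\mathbf P=(P_1,\dots,P_n)$ consists of partial
orders on a nonempty set $C$ of $m$ candidates. A \emph{completion}
$\mathbf T$ replaces each of them by a linear extension. Under a
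\emph{positional scoring rule} $r$, a vote gives $r(m,j)$ points to its $j$th
candidate. The numbers $r(m,1)\ge\dots\ge r(m,m)$ are nonnegative integers
computable in time polynomial in $m$. The set $\mathrm W(r,\mathbf T)$
consists of all candidates with the highest total. The rule is \emph{strict}
if $r(m,1)>r(m,m)$ for all $m>1$. It is \emph{pure} if each scoring vector
arises from the preceding one by inserting an entry. \emph{Plurality} has the
vectors $(1,0,\dots,0)$, and \emph{veto} has the vectors $(1,\dots,1,0)$.

\paragraph{Necessity.}
The input of $\Nec_r(q)$ is a finite set $D$ of ordinary facts, a set $C$ of
candidates, and a partial profile $\mathbf P$. The question is whether $q$
holds in $D+\mathrm W(r,\mathbf T)$ for every completion $\mathbf T$. This
problem is in coNP. The following results are our starting point.

\begin{theorem}[\cite{KKS}]\label{thm:kks}
Let $q$ be a Boolean conjunctive query.
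\begin{itemize}
\item If no two winner variables are connected through ordinary atoms, then
necessity under plurality is in polynomial time.
\item If $q$ has exactly two $\Win$ atoms, their variables are distinct and
connected, and no ordinary symbol is repeated, then necessity under plurality
is coNP-complete.
\end{itemize}
Moreover, there is a conjunctive query with three $\Win$ atoms whose necessity
is coNP-complete under every strict rule.
\end{theorem}

Among the strict pure rules, only plurality and veto can be expected to admit
general algorithms. Under all the others, it is NP-complete to decide whether
a given candidate $c$ is the unique winner of some
completion~\cite{BR,BD,XC}; see also~\cite[Theorem~1]{IK}. By taking
$R=C\setminus\{c\}$, we see that the query $\exists x\,(\Win(x)\land R(x))$ is
then already hard.

\paragraph{Matroids.}
We identify a matroid with its family of independent sets. Thus, a
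\emph{matroid} is a nonempty family $\cI$ of subsets of a finite set that is
closed under subsets and has the \emph{exchange property}: if $I,J\in\cI$ and
$|I|<|J|$, then $I\cup\{x\}\in\cI$ for some $x\in J\setminus I$. Duals,
contractions, truncations, parallel extensions, direct sums and matroid unions
are matroids~\cite{Sch}. Given independence tests for two matroids, one can
decide in polynomial time whether they have a common basis~\cite{Edm}. We also
need the following standard fact.

\begin{lemma}\label{lem:test}
A nonempty family $\cI$ that is closed under subsets fails to be a matroid if
and only if there are a set $K$ and distinct $a,b,c\notin K$ such that
\[
K\cup\{a\},\ K\cup\{b,c\}\in\cI
\qquad\text{and}\qquad
K\cup\{a,b\},\ K\cup\{a,c\}\notin\cI .
\]
\end{lemma}
\begin{proof}
Such a configuration violates the exchange property. Suppose that there is
none. We prove the exchange property by induction on $|I\setminus J|$, the
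case $I\subseteq J$ being clear. Take $a\in I\setminus J$ and put
$K=I\setminus\{a\}$. Two applications of the induction hypothesis give
distinct $b,c\in J\setminus I$ with $K\cup\{b,c\}\in\cI$. Hence $I\cup\{b\}$
or $I\cup\{c\}$ belongs to $\cI$.
\end{proof}

\section{A Matroid Framework for Winner Queries}

\paragraph{Three classes of queries.}
An \emph{existential query} is a finite disjunction of existentially
quantified conjunctions. The conjuncts may be $\Win$ atoms, ordinary atoms,
negated ordinary atoms, and comparisons ($=,\neq,<,\le$). Constants are
allowed, and every variable must occur in a positive relational atom.

\begin{itemize}
\item The class $\cU$ consists of the \emph{unions of conjunctive queries with
inequalities}. These are the existential queries without negated relational
atoms in which $<$ and $\le$ only compare a variable with a constant. The use
of $\neq$ is unrestricted.
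\item The class $\cE$ consists of all existential queries with at most two
$\Win$ atoms in each disjunct.
\item The class $\cL$ consists of the combinations, by $\land$ and $\lor$, of
local queries, defined next.
\end{itemize}

For the class $\cL$, we assume that each attribute holds either
\emph{identifiers} or \emph{numbers}, drawn from disjoint infinite domains,
and that candidates are identifiers. A monotone polynomial-time query
$\varphi$ is \emph{local} if it is invariant under permutations of the
identifiers and
\[
\varphi(X\cup Y)=\varphi(X)\lor\varphi(Y)
\quad\text{whenever $X$ and $Y$ share no identifier.}
\]
No syntax is prescribed, so a local query may use arithmetic, aggregation and
recursion. An example is ``some party has more winners than its quota.''

\paragraph{Integrity constraints.}
Suppose that a query $v$ without $\Win$ atoms expresses the violation of a set
of constraints on the ordinary relations. To classify $q$ on the databases
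that satisfy the constraints, it suffices to classify $q\lor v$. Indeed, the
two queries agree on those databases, and our reductions for $q\lor v$ produce
only databases in which $v$ is false. Each of our classes is closed under
disjunction, so it accommodates all constraints whose violations it can
express. In particular, $\cU$ and $\cE$ accommodate all functional
dependencies. The class $\cL$ accommodates those whose left side contains an
identifier attribute.

\paragraph{Covers and forks.}
For a query $q$, a set $D$ of ordinary facts and a set $C$ of candidates, let
\[
\cS(D,C)=\{I\subseteq C : D+I \text{ is clean}\}.
\]
This family is closed under subsets and does not depend on the votes.

\begin{definition}
A \emph{cover} of $\cS(D,C)$ is a list of matroids on $C$ such that a set
belongs to $\cS(D,C)$ if and only if it belongs to one of them. The query $q$
has \emph{efficient covers} if, from $D$ and $C$, one can compute in
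polynomial time a cover with polynomial-time independence tests.
\end{definition}

\begin{definition}
A \emph{fork of order $k$} for $q$ consists of a world $F$ and $3k$ distinct
values $a_i,b_i,c_i$, for $1\le i\le k$, with the following properties.
\begin{itemize}
\item[(F1)] The world $F+(S_1\cup\dots\cup S_k)$ is clean whenever each $S_i$
is either $\{a_i\}$ or $\{b_i,c_i\}$.
\item[(F2)] For every $i$, the query holds in $F+\{a_i,b_i\}$ and in
$F+\{a_i,c_i\}$.
\end{itemize}
The query has \emph{bounded forks} if, for some $k\ge1$, it has no fork of
order $k$.
\end{definition}

By monotonicity, a fork yields forks of all smaller orders, and $F$ contains
none of the facts $\Win(a_i)$, $\Win(b_i)$, $\Win(c_i)$. Forks are
obstructions to small covers.

\begin{lemma}\label{lem:lower}
Consider a fork of order $k$, and write $F=D+K$, where $D$ is ordinary. If $C$
contains $K$ and all the $a_i,b_i,c_i$, then every cover of $\cS(D,C)$ has at
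least $2^k$ members.
\end{lemma}
\begin{proof}
The $2^k$ sets $K\cup S_1\cup\dots\cup S_k$ belong to $\cS(D,C)$. A matroid
that contains two of them contains $K\cup\{a_i\}$ and $K\cup\{b_i,c_i\}$ for
some $i$. By exchange and (F2), it then contains a set outside $\cS(D,C)$.
\end{proof}

Several earlier ideas are close to ours. Feder~\cite{Fed} showed that, for
Boolean constraints, the failure of an exchange axiom allows one to simulate
repeated occurrences of a variable. Forks play this role here. When all
conflicts are pairwise, a fork of order $k$ amounts to $k$ mutually
nonadjacent induced three-vertex paths. Graphs without this pattern were
studied by Lozin and Mosca~\cite{LM,Loz}. Galby et al.~\cite{GLMN} combined
their structure theorem with bipartite matching, and our treatment of $\cE$
rests on that theorem. It does not apply to $\cU$, where a conflict may
involve many winners. Finally, Yona and Kimelfeld~\cite{YK} found, for
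particular patterns of dependencies, that keys can lower the complexity of
committee selection.

\section{Complexity of Necessary Answers}

Our main result is the following.

\begin{theorem}[Dichotomy Theorem]\label{thm:main}
Let $q$ be a query in $\cU$, $\cE$ or $\cL$.
\begin{itemize}
\item If $q$ has bounded forks, then it has efficient covers, and $\Nec_r(q)$
is in polynomial time when $r$ is plurality or veto.
\item Otherwise, $q$ does not have efficient covers, and $\Nec_r(q)$ is
coNP-complete for every strict positional scoring rule $r$.
\end{itemize}
Given a query in $\cU$ or $\cE$, one can decide which case holds.
\end{theorem}

We illustrate the criterion before proving the theorem.

\begin{example}
If each candidate has at most one party, then the sets that falsify
$q_{\mathrm p}$ form a partition matroid, so there are no forks. Without the
key, let $a_i$ share one party with $b_i$ and another with $c_i$, using new
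parties for each $i$. This gives forks of every order. For
$q_{\mathrm p}\lor q_{\mathrm s}$ with both keys, let $a_i$ share its party
with $b_i$ and its state with $c_i$.
\qed\end{example}

\begin{example}
Keep the key on $\rel{Party}$, and consider the query ``two winners share a
party, or three winners are senators.'' It has a fork of order one: let $F$
contain one winning senator, let $a$ and $c$ be two further senators, and let
only $a$ and $b$ share a party. So the falsifying sets need not form a
matroid. They are, however, covered by $O(m^2)$ partition matroids, one for
each choice of at most two senators who are permitted to win. Hence the query
is tractable under plurality and veto.
\qed\end{example}

\begin{example}
The following queries are local. With the key on $\rel{Party}$, ``some party
has more winners than its quota'' gives a partition matroid. In contrast, for
nonnegative costs, ``the total cost of the winners of some party exceeds its
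budget'' has a fork with costs $2,1,1$ and budget $2$.

Next, let the candidates be road projects, each with one pair of endpoints.
The query ``the winning roads contain an undirected cycle'' gives a graphic
matroid. The query ``the winning roads contain a directed cycle'' has a fork
in which $a$ leads from $u$ to $v$, while $b$ and $c$ lead from $v$ to $u$.

Disjoint copies of these forks give forks of every order. Thus, under
plurality and veto, the quota and undirected-cycle queries are tractable,
whereas the budget and directed-cycle queries are coNP-complete.
\qed\end{example}

\subsection{Tractability Results for Plurality and Veto}

\subsubsection{From Covers to Algorithms}

\begin{theorem}\label{thm:alg}
If $q$ has efficient covers and $r$ is plurality or veto, then $\Nec_r(q)$ is
in polynomial time.
\end{theorem}
\begin{proof}
We may assume that $n\ge1$ and $m\ge2$, since otherwise there is just one
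completion. Let $G=\{1,\dots,n\}\times C$. For $J\subseteq G$, let $\deg_J(c)$
be the number of pairs in $J$ with second entry $c$. For a completion
$\mathbf T$, let $J(\mathbf T)$ be the set of pairs $(i,c)$ such that voter
$i$ gives a point to $c$. The score of $c$ is then $\deg_{J(\mathbf T)}(c)$.

Under plurality, the sets $J(\mathbf T)$ are obtained by selecting, for each
$i$, one pair $(i,c)$ with $c$ maximal in $P_i$. They are the bases of a
partition matroid. Under veto, they are obtained by removing from $G$, for
each $i$, one pair $(i,c)$ with $c$ minimal in $P_i$. They are the bases of
the dual of a partition matroid. In either case, denote the matroid by $N$ and
its rank by $\nu$. Note that $\nu\ge n$.

Fix a matroid $M$ in the cover of $\cS(D,C)$, a candidate $c_0$ with
$\{c_0\}\in M$, and $t\in\{1,\dots,n\}$. Let $\mathcal B(M,c_0,t)$ be the
family of all $J\subseteq G$ such that
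\[
|J|=\nu,\qquad \deg_J(c_0)=t=\max_{c\in C}\deg_J(c),\qquad
\{c:\deg_J(c)=t\}\in M .
\]
A completion $\mathbf T$ falsifies $q$ if and only if $J(\mathbf T)$ belongs
to one of these polynomially many families. We claim that each family is empty
or is the set of bases of a matroid.

Let $G_0$ consist of the pairs with second entry $c_0$. Consider two matroids
on $G\setminus G_0$. The first allows at most $t-1$ pairs per candidate. The
second is obtained from the contraction $M/c_0$ by replacing each candidate
$c$ with the $n$ parallel elements $(i,c)$. Let $N'$ be their matroid union,
whose independent sets are the unions of one independent set from each. A set
$J'$ is independent in $N'$ exactly when all its degrees are at most $t$ and
\[
\{c_0\}\cup\{c:\deg_{J'}(c)=t\}\in M .
\]
This gives an independence test for $N'$. If the rank of $N'$ is less than
$\nu-t$, then $\mathcal B(M,c_0,t)$ is empty. Otherwise, it is the set of
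bases of the direct sum of the uniform matroid of rank $t$ on $G_0$ and the
truncation of $N'$ to rank $\nu-t$. This proves the claim.

For each triple $(M,c_0,t)$ with a nonempty family, we test whether its
matroid has a common basis with $N$. The query is necessary if and only if
every test fails.
\end{proof}

\subsubsection{Unions of Conjunctive Queries with Inequalities}

\begin{theorem}\label{thm:ucq}
Every query in $\cU$ with bounded forks has efficient covers.
\end{theorem}

Fix $q\in\cU$. Let $\Omega_0$ be its set of constants, and let $s\ge1$ bound
the number of variables and the number of atoms in each disjunct. Two values
outside $\Omega_0$ are \emph{alike} if no constant lies between them. There
are finitely many classes of alike values, and each is infinite.

Let $\Omega\supseteq\Omega_0$ be finite. An \emph{$\Omega$-renaming} of a
world $Y$ is an injective map on $\val(Y)\cup\Omega$ that fixes $\Omega$
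pointwise and sends every other value to an alike value. The image of $Y$ is
an \emph{$\Omega$-copy} of $Y$. A list of worlds is \emph{$\Omega$-disjoint}
if no value outside $\Omega$ occurs in two of its entries. A world whose
values all lie in $\Omega$ may be repeated in such a list.

A \emph{witness} is the set of facts obtained from the relational atoms of a
disjunct, under an assignment that satisfies the comparisons of that disjunct.
We use three immediate properties.
\begin{itemize}
\item A world is clean if and only if it contains no witness. In particular,
subsets of clean worlds are clean.
\item A witness has at most $s$ values outside $\Omega_0$.
\item Every $\Omega$-copy of a witness is a witness.
\end{itemize}
Call a world \emph{small} if it has at most $2s$ values outside $\Omega_0$.

\begin{definition}\label{def:sat}
A world $V$ is \emph{saturated} if there are finite sets
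$\Omega_0\subseteq\Omega_1\subseteq\dots\subseteq\Omega_{2s+1}$ such that the
following holds for each $j\in\{1,\dots,2s+1\}$. If $Y$ is small, $Y$ has no
value in the \emph{layer} $\Omega_j\setminus\Omega_{j-1}$, and $V\cup Y$ is
clean, then $V$ contains $2s^2$ $\Omega_{j-1}$-disjoint $\Omega_{j-1}$-copies
of $Y$.
\end{definition}

Informally, a small pattern that misses a layer is either ruled out by $V$ or
already abundant in $V$. This is a finite analogue of existential closure for
graphs with forbidden subgraphs~\cite{CSS}.

\begin{lemma}\label{lem:sat}
There is a number $\rho$, computable from $q$, such that for every clean world
$X$ there is a saturated world $V$ with $|\val(V)|\le\rho$ for which $X\cup V$
is clean.
\end{lemma}
\begin{proof}
We start with $V=\emptyset$ and enlarge it in rounds $j=1,\dots,2s+1$, always
keeping $X\cup V$ clean. In round $j$, put $\Omega=\Omega_{j-1}$. Up to
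$\Omega$-renaming there are finitely many small worlds. We process one
representative of each class in turn, performing the following step up to
$2s^2$ times.

Take an $\Omega$-copy $Y^*$ of the representative whose values outside
$\Omega$ do not occur in the current $X\cup V$.
\begin{itemize}
\item If $X\cup V\cup Y^*$ is clean, add the facts of $Y^*$ to $V$.
\item Otherwise, choose a witness $U\subseteq X\cup V\cup Y^*$. Add the facts
of the \emph{blocker} $B=U\setminus Y^*$ to $V$, and move on to the next
representative. Since $B\subseteq X\cup V$, this leaves $X\cup V$ unchanged.
\end{itemize}
At the end of the round, set $\Omega_j=\Omega_{j-1}\cup\val(V)$.

The number of representatives is bounded by a computable function of $q$ and
$|\Omega_{j-1}|$. Each representative contributes at most $4s^3+s$ new values.
Hence $|\Omega_{2s+1}|$ has a computable bound $\rho$ that does not depend on
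$X$.

We check that the final $V$ is saturated. Let $j$ and $Y$ be as in
Definition~\ref{def:sat}, and put $\Omega=\Omega_{j-1}$. If the representative
of $Y$ was added $2s^2$ times in round $j$, we are done. Otherwise, the round
produced an $\Omega$-copy $Y^*$ of $Y$ and a blocker $B\subseteq V$ such that
$B\cup Y^*$ is not clean. By the choice of $Y^*$, the worlds $B$ and $Y^*$
share no value outside $\Omega$. The same holds for $B$ and $Y$, because
$\val(B)\subseteq\Omega_j$ and $Y$ misses the $j$th layer. Therefore the
$\Omega$-renaming from $Y^*$ to $Y$ remains injective when we extend it by the
identity on $\val(B)$. It maps $B\cup Y^*$ onto $B\cup Y$, so the latter is
not clean. This contradicts the assumption that $V\cup Y$ is clean.
\end{proof}

The next lemma is the heart of the proof. It shows that, in the presence of a
saturated world, a single failure of exchange can be repeated arbitrarily
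often.

\begin{lemma}\label{lem:matroid}
Suppose that $q$ has bounded forks. Let $X$ be a clean world that contains a
saturated world $V$, and let $C$ be a finite set of values. Then
$\{I\subseteq C: X+I\text{ is clean}\}$ is a matroid.
\end{lemma}
\begin{proof}
Suppose not. Take $K,a,b,c$ from Lemma~\ref{lem:test}, and put $Z=X+K$. Then
$Z+\{a\}$ and $Z+\{b,c\}$ are clean, while there are witnesses
\[
U_1\subseteq Z+\{a,b\}\qquad\text{and}\qquad U_2\subseteq Z+\{a,c\}.
\]
It follows that $Z$ contains none of $\Win(a),\Win(b),\Win(c)$, and that
$U_1\cup U_2$ contains all three. Define
\[
F_0=(U_1\cup U_2)\cap Z,\qquad Y=F_0+\{a\},\qquad Y'=F_0+\{b,c\}.
\]

The world $U_1\cup U_2$ is small. The $2s+1$ layers are disjoint from each
other and from $\Omega_0$, so this world misses some layer
$\Omega_j\setminus\Omega_{j-1}$. Put $\Omega=\Omega_{j-1}$. Since
$V\subseteq Z$, both $V\cup Y$ and $V\cup Y'$ are clean. By saturation, $V$
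contains $2s^2$ $\Omega$-disjoint $\Omega$-copies of $Y$, and likewise of
$Y'$. In particular,
\begin{equation}\label{eq:root}
\text{every fact of $Y$ or $Y'$ whose values all lie in $\Omega$ belongs to $V$.}
\end{equation}
As $V\subseteq Z$, this shows that $a,b,c\notin\Omega$.

Let $k$ be arbitrary. Choose $\Omega$-renamings $h_1,\dots,h_k$ of
$U_1\cup U_2$ with $\Omega$-disjoint images, and set
\[
F=\bigcup_{i=1}^k h_i(F_0),\qquad a_i=h_i(a),\quad b_i=h_i(b),\quad c_i=h_i(c).
\]
These $3k$ values are distinct, and the witnesses $h_i(U_1)$ and $h_i(U_2)$
establish (F2).

To prove (F1), suppose that $\bigcup_i h_i(Y_i)$ contains a witness $U$, where
each $Y_i$ is $Y$ or $Y'$. Let $A$ be the set of indices $i$ for which $U$ and
$h_i(Y_i)$ share a value outside $\Omega$. Then $|A|\le s$. For the indices
$i\in A$, one after another, choose $\Omega$-renamings $g_i$ of $Y_i$ such
that the worlds $g_i(Y_i)$ are contained in $V$ and are $\Omega$-disjoint.
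This is possible because the earlier choices use fewer than $2s^2$ values
outside $\Omega$, and each such value excludes at most one of the $2s^2$
available copies.

The maps $g_i\circ h_i^{-1}$, together with the identity on $\Omega$, combine
into one $\Omega$-renaming of $U$. A fact of $U$ with a value outside $\Omega$
lies in $h_i(Y_i)$ for some $i\in A$, so it is mapped into $V$. Every other
fact of $U$ is fixed, and belongs to $V$ by~\eqref{eq:root}. Thus $V$ contains
a witness, which is impossible because $V\subseteq X$.

We have obtained a fork of every order, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucq}]
Given $D$ and $C$, let $\Omega=\val(D)\cup C\cup\Omega_0$. Choose a set $\Phi$
that has $\rho$ values outside $\Omega$ from each class of alike values.
Enumerate the polynomially many worlds $V$ that have at most $\rho$ values,
all from $\Omega\cup\Phi$. For each $V$ such that $D\cup V$ is clean, consider
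\[
\cI_V=\{I\subseteq C:(D\cup V)+I\text{ is clean}\}\ \subseteq\ \cS(D,C).
\]
Membership in $\cI_V$ is tested by evaluating $q$. We can also test in
polynomial time whether $\cI_V$ is a matroid. Indeed, the set $K$ of
Lemma~\ref{lem:test} can be shrunk to those of its elements whose $\Win$ facts
occur in two witnesses, so it suffices to try sets $K$ of size at most $2s$.
We output the families $\cI_V$ that are matroids.

To see that they form a cover, let $I\in\cS(D,C)$, and let $V$ be given by
Lemma~\ref{lem:sat} for the world $D+I$. Then $I\in\cI_V$. By
Lemma~\ref{lem:matroid}, applied to $D\cup V$, the family $\cI_V$ is a
matroid. An $\Omega$-renaming moves the values of $V$ into $\Omega\cup\Phi$
without changing $\cI_V$. Hence this matroid is in the output.
\end{proof}

\subsubsection{Two Winner Atoms with Negation and Order}

\begin{theorem}\label{thm:two}
Every query in $\cE$ with bounded forks has efficient covers.
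\end{theorem}

Let $kP_3$ denote the disjoint union of $k$ paths on three vertices. The
following result is due to Lozin and Mosca~\cite{LM} for $k=2$ and to
Lozin~\cite{Loz} in general. A full proof appears in~\cite[Lemma~8]{GLMN}.

\begin{lemma}\label{lem:lozin}
Fix $k$. Given a graph on $m$ vertices with no induced $kP_3$, one can compute
in time $m^{O(k)}$ a list of vertex sets such that each of them induces a
disjoint union of cliques, and every independent set of the graph is contained
in one of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that $q$ has no fork of order $k$. If $D$ is not clean, output the
empty cover. Otherwise, form the graph whose vertices are the candidates $c$
with $D+\{c\}$ clean, and in which $c$ and $c'$ are adjacent when $q$ holds in
$D+\{c,c'\}$. A satisfying assignment uses at most two $\Win$ facts, and these
facts are never negated. Hence $\cS(D,C)$ is the family of independent sets of
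the graph.

An induced $kP_3$ would give a fork of order $k$, with $F=D$ and with the
middle vertices as the $a_i$. So Lemma~\ref{lem:lozin} applies. The
independent subsets of each listed set form a partition matroid, and these
matroids are a cover.
\end{proof}

\subsection{Hardness for All Strict Rules}

We say that $q$ has \emph{constructible forks} if, for every $k$, a fork of
order $k$ can be computed in time polynomial in $k$.

\begin{theorem}\label{thm:hard}
Let $q$ be a monotone polynomial-time query with constructible forks. Then
$\Nec_r(q)$ is coNP-complete for every strict rule $r$, even if each vote has
at most one incomparable pair.
\end{theorem}

We first show that every strict rule can select one winner from each of
several given sets. As in~\cite{KKS}, scores are balanced by cyclic shifts.

\begin{lemma}\label{lem:blocks}
Let $r$ be strict, and let $C$ be partitioned into $\{x_0\}$ and nonempty
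blocks $B_1,\dots,B_h$, where $h\ge1$. One can construct in polynomial time a
partial profile, with at most one incomparable pair per vote, such that:
\begin{enumerate}
\item in every completion, each block contains a winner;
\item every set that consists of one candidate from each block is the winner
set of some completion.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a position $g$ with $\delta=r(m,g)-r(m,g+1)>0$. For distinct candidates
$x$ and $y$, take a ranking with $x$ in position $g$ and $y$ in position
$g+1$, together with its other $m-1$ cyclic shifts. These $m$ votes give all
candidates the same total. Swapping $x$ and $y$ in the first vote moves
$\delta$ points from $x$ to $y$. We call this group of votes a \emph{forced
transfer} from $x$ to $y$ if the swap is made. We call it an \emph{optional
transfer} if $x$ and $y$ are instead left incomparable in the first vote.

For each block $\{x_1,\dots,x_t\}$, the profile has a forced transfer from
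$x_0$ to $x_1$ and, for $1\le i<t$, an optional transfer from $x_i$ to
$x_{i+1}$. In a completion, let $\epsilon_i\in\{0,1\}$ indicate whether the
latter transfer takes place, and put $\epsilon_0=1$ and $\epsilon_t=0$. There
is a number $\sigma$, common to all blocks, such that $x_0$ has score
$\sigma-h\delta$ and $x_i$ has score
\[
\sigma+\delta(\epsilon_{i-1}-\epsilon_i).
\]
No score exceeds $\sigma+\delta$, and $x_i$ attains this score exactly when
$\epsilon_{i-1}=1$ and $\epsilon_i=0$. Every binary sequence from $1$ to $0$
has such a descent, which proves the first property. The sequence
$1,\dots,1,0,\dots,0$ has just one descent, which can be placed anywhere. This
proves the second property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce satisfiability to the complement of $\Nec_r(q)$. Let $\psi$ be a CNF
formula with at least one clause and no empty clause. We may assume that each
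variable has exactly one negative and two positive occurrences. To achieve
this, give each occurrence its own variable, tie together the copies of an
original variable by a cycle of implications, and complement the variables
that now occur negatively twice (cf.~\cite{Tov}).

Let $y_1,\dots,y_k$ be the variables. Compute a fork of order $k$, and write
$F=D+K$ with $D$ ordinary. Identify the negative occurrence of $y_i$ with
$a_i$, and its positive occurrences with $b_i$ and $c_i$. The clauses thereby
become disjoint sets of values. Apply Lemma~\ref{lem:blocks} with a new value
$x_0$, taking as blocks the clauses and the singletons $\{w\}$ for $w\in K$.
The ordinary database is $D$.

Suppose that $\psi$ has a satisfying assignment. Let $S_i=\{b_i,c_i\}$ if
$y_i$ is true, and $S_i=\{a_i\}$ otherwise. Select a true occurrence in each
clause. In some completion, the winners are exactly the selected occurrences
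and the members of $K$. They all lie in $K\cup S_1\cup\dots\cup S_k$, so this
completion falsifies $q$ by (F1) and monotonicity.

Conversely, suppose that a completion with winner set $I$ falsifies $q$. Then
$K\subseteq I$, and $I$ meets every clause. By (F2), if $a_i\in I$, then
$b_i,c_i\notin I$. Setting $y_i$ to false exactly when $a_i\in I$ therefore
makes every occurrence in $I$ true, and satisfies $\psi$.
\end{proof}

For existential queries, forks of every order are automatically constructible.
The proof uses the method of homogeneous sequences, which goes back to
Ramsey~\cite{Ram}.

\begin{lemma}\label{lem:ramsey}
From an existential query $q$, one can compute a number $k^*$ such that, if
$q$ has a fork of order $k^*$, then it has constructible forks. Moreover, it
is decidable whether $q$ has a fork of a given order.
\end{lemma}
\begin{proof}
Let $s\ge1$ bound the arities, as well as the numbers of variables and atoms
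in each disjunct. Consider a fork of order $\ell$. For each $i$, fix
satisfying assignments for the two worlds in (F2). Let $\mathbf z_i$ be a
tuple of length $2s+3$ that begins with $a_i,b_i,c_i$ and lists the values of
both assignments, with repetitions if needed.

Delete from $F$ every fact with a value that is neither a constant of $q$ nor
an entry of some $\mathbf z_i$. This does not change the truth of any atom
over the retained values. Since every variable occurs in a positive atom, a
satisfying assignment in a reduced world uses only retained values. So we
still have a fork, now with at most $(2s+3)\ell$ values besides the constants.
Up to order-preserving bijections that fix the constants, there are finitely
many configurations of this size. This proves the second assertion.

Put $p=2s+2$. For indices $i_1<\dots<i_t$ with $t\le p$, consider the atomic
formulas, including those with $=$ and $<$, whose arguments are constants or
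positions in $\mathbf z_{i_1},\dots,\mathbf z_{i_t}$. The \emph{diagram} of
$(i_1,\dots,i_t)$ records which of them hold in $F$. The number of possible
diagrams is bounded in terms of $q$ and the schema. By Ramsey's theorem,
applied for $t=1,\dots,p$, we can compute $k^*$ such that, for $\ell=k^*$,
there is a set $H$ of $p$ indices in which increasing sequences of equal
length have equal diagrams.

Fix such a fork and such a set $H$. Given $k$, introduce formal tuples
$\mathbf z'_1,\dots,\mathbf z'_k$ of length $2s+3$. An atomic formula over
their positions and the constants mentions at most $p$ tuples. Give it the
truth value prescribed by the common diagram of the appropriate length. Then
the following holds.
\begin{itemize}
\item[$(*)$] Any $t\le p$ formal tuples satisfy, together with the constants,
the same atomic formulas as any $t$ tuples indexed in $H$, taken in the same
order.
\end{itemize}
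Consider the axioms stating that $=$ is an equivalence relation, that
replacing one argument by an equal one preserves atomic formulas, and that $<$
linearly orders the equivalence classes. Each instance of these axioms
mentions at most $\max(3,s+1)\le p$ tuples, so it holds by $(*)$. We may
therefore identify equal positions and embed the classes in $\mathbb Q$,
respecting the order and the constants. Let $F'$ be the set of relational
facts declared true, and let $a'_i,b'_i,c'_i$ be the first three entries of
$\mathbf z'_i$. This construction takes time polynomial in $k$.

By $(*)$, these $3k$ values are distinct and (F2) holds. Suppose that an
assignment satisfies a disjunct in $F'+(S_1\cup\dots\cup S_k)$, where each
$S_i$ is $\{a'_i\}$ or $\{b'_i,c'_i\}$. At most $s$ tuples are needed to
supply its values, and at most $s$ of the sets $S_i$ to supply its additional
$\Win$ facts. By $(*)$, we can transport these at most $2s$ indices into $H$.
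The transported assignment contradicts (F1) for the original fork. Hence (F1)
holds for $F'$.
\end{proof}

\subsection{Local Queries and the Proof of the Dichotomy}

\begin{theorem}\label{thm:local}
Every query in $\cL$ either has constructible forks, or has both bounded forks
and efficient covers.
\end{theorem}
\begin{proof}
A disjunction of local queries is local. We can therefore write the query as
$q=q_1\land\dots\land q_h$, where each $q_j$ is local and no conjunct implies
another.

Suppose that no $q_j$ has a fork of order one. By Lemma~\ref{lem:test}, for
each $j$, the sets $I\subseteq C$ such that $q_j$ is false in $D+I$ form a
matroid or the empty family. The nonempty families are an efficient cover for
$q$ with at most $h$ members. By Lemma~\ref{lem:lower}, every fork for $q$ has
order at most $\log_2 h$.

Suppose instead that some conjunct, say $q_1$, has a fork $(F_0,a,b,c)$ of
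order one. For each $j>1$, fix a world $X_j$ in which $q_j$ is true and $q_1$
is false. Take $k$ copies of $(F_0,a,b,c)$ and one copy of each $X_j$, on
pairwise disjoint sets of identifiers. Let $F$ be the union of their worlds.
By locality, $q_1$ is false in every world of (F1), and all the conjuncts are
true in every world of (F2). This is a fork of order $k$ for $q$, and it is
computed in time polynomial in $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $q$ has bounded forks, then it has efficient covers by
Theorem~\ref{thm:ucq}, \ref{thm:two} or~\ref{thm:local}, according to its
class. Theorem~\ref{thm:alg} gives the algorithm.

Otherwise, $q$ has constructible forks, by Lemma~\ref{lem:ramsey} or
Theorem~\ref{thm:local}. Theorem~\ref{thm:hard} gives coNP-completeness.
Lemma~\ref{lem:lower} gives inputs of size polynomial in $k$ that require
$2^k$ matroids, so there are no efficient covers.

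Finally, an existential query has bounded forks if and only if it has no fork
of order $k^*$. This is decidable by Lemma~\ref{lem:ramsey}.
\end{proof}

\subsection{Probabilistic Voters}

Suppose now that the voters choose their rankings independently. The input
specifies the rational probability $\pi(i,c)$ that voter $i$ ranks $c$ first
(for plurality) or last (for veto). An \emph{FPRAS} is a randomized algorithm
that attains relative error $\varepsilon$ with probability at least $3/4$, in
time polynomial in the input size and $1/\varepsilon$.

\begin{corollary}
Let $q$ be in $\cU$, $\cE$ or $\cL$, and let the rule be plurality or veto. If
$q$ has bounded forks, then the probability that $q$ is false has an FPRAS.
Otherwise it has none, unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

We use Theorem~1.6 of the preprint of Chen and Liu~\cite{CL}; no other result
in this paper depends on it. Let $\mu,\mu'\colon 2^G\to\mathbb R_{\ge0}$ be
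given by evaluation oracles, along with one set in the support of each.
Suppose that their generating polynomials are log-concave on the positive
orthant. The theorem provides an FPRAS for $\sum_J\mu(J)\mu'(G\setminus J)$.
Its cost is polynomial in $|G|$, $1/\varepsilon$, and the logarithm of a given
bound on the ratios between nonzero values of each function.

\begin{proof}
The basis generating polynomial of a matroid is log-concave~\cite{AOV}, and
remains so under positive scaling of the variables. Let $\mu$ give product
weights to the bases of one matroid, and let $\mu'$ indicate the bases of the
dual of another. We obtain an FPRAS for the total weight of their common
bases. This problem is self-reducible by deletion and contraction, so weighted
common bases can also be sampled approximately~\cite{JVV}.

Suppose that $q$ has bounded forks. Define $N$ as in the proof of
Theorem~\ref{thm:alg}, letting each voter select among the pairs with
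$\pi(i,c)>0$. That proof expresses the event that $q$ is false as a union of
polynomially many families of common bases. The probability of a basis $J$ of
$N$ is $\prod_{e\in J}\pi(e)$ under plurality. Under veto it is
$\prod_{e\notin J}\pi(e)$, and we pass to the dual matroids. For each family
we can thus test membership, approximate its probability, and sample from it
approximately. The Karp--Luby estimator for a union of sets~\cite{KLM} gives
the FPRAS.

If the forks are not bounded, take the instance from the proof of
Theorem~\ref{thm:hard}, and let each voter choose uniformly among the at most
two completions of their vote. The query fails with positive probability if
and only if $\psi$ is satisfiable. An FPRAS would give
$\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Concluding Remarks}

For the queries studied here, and unless $\mathrm P=\mathrm{NP}$, matroid
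intersection accounts for every tractable case of necessity under plurality
and veto. The only source of hardness is the presence of arbitrarily many
compatible forks.

Our classes do not include all existential queries. We leave open the general
case of three or more $\Win$ atoms combined with negation or with order
comparisons between variables. Theorem~\ref{thm:hard} and
Lemma~\ref{lem:ramsey} already apply to these queries. What is missing is an
analogue of Lemma~\ref{lem:lozin} for hypergraphs of bounded rank, with
matroids in place of unions of cliques.

We have also not treated negated $\Win$ atoms, nonmonotone aggregates such as
average, or queries that inspect the ballots. Finally, the bound $\rho$ in
Lemma~\ref{lem:sat} grows very quickly with the query, and it enters the
exponent of our algorithm for $\cU$. It would be useful to determine the
smallest covers that a given query admits.

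\end{document}
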